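\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem $\mathbf{(H^n_r)}$}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HP}{$\mathbf{(H^n_r)}$}
\newcommand{\one}{\mathbf{1}}

\title[Herglotz problems with arbitrary time delays]{Noether's theorem
for higher-order Herglotz problems with arbitrary time delays:\\
the sharp exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider higher-order variational problems of Herglotz type with finitely
many time delays, commensurate or not. A DuBois--Reymond condition and a Noether
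theorem are proved for extremals whose highest derivative has finite
$p$-variation for some $p<3$. They correct and extend results of Santos, Martins
and Torres. The corresponding H\"older exponent $1/3$ is optimal: for almost
every triple of delays, one fixed autonomous cubic Lagrangian has an extremal
whose highest derivative is H\"older continuous of every order below $1/3$ and
whose energy passes from $0$ to $1$.
\end{abstract}

\maketitle


\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action is the
solution of a differential equation. One looks for a curve $x$ and a scalar
function $z$ such that
\begin{equation}
\tag{$H^1$}
\begin{gathered}
z(b)\longrightarrow\textrm{extr},\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\quad t\in[a,b],
\end{gathered}
\end{equation}
with $x(a)$ and $z(a)$ prescribed. The dependence of $L$ on $z$ allows for
dissipation. Noether's theorem was carried over to this setting by Georgieva and
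Guenther \cite{GG}.

Santos, Martins and Torres introduced a time delay in \cite{SMT15}. In
\cite{SMT16} they treated problems of any order with one delay, stating
Euler--Lagrange equations, a DuBois--Reymond condition and a Noether theorem;
see \cite{SMT18} for gauge symmetries. Necessary conditions of Euler--Lagrange
type for several delays are now contained in the maximum principle of Boccia and
Vinter \cite{BV}. Conservation laws are more delicate. For a first-order
Lagrangian with one delay and no dependence on $z$, Dorodnitsyn, Kozlov and
Meleshko \cite{DKM} observed that the equations obtained by varying $x$ and by
varying $t$ are not equivalent, and that invariance leads to a
differential-difference relation. In the Noether theorem for nonlocal
Lagrangians of Heredia and Llosa \cite{HL}, the conserved quantity contains an
integral that couples past and future. Such a memory term is missing from
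Theorems~3.8 and~3.11 of \cite{SMT16}, which do not hold as stated
(Example~\ref{ex:false}).

The computations of \cite{DKM,HL} concern smooth solutions. For a problem of
order $n$, the memory term of the energy involves $x^{(n+1)}$, which an extremal
need not possess. For nonsmooth extremals, Frederico, Odzijewicz and Torres
\cite{FOT} take a DuBois--Reymond condition as a hypothesis. Our aim is to
determine how much regularity makes the conservation laws follow from the
Euler--Lagrange equations alone. We do so for the following problem.

\begin{problem}
\textit{Let $0=\tau_0<\tau_1<\dots<\tau_r=\tau$ be real numbers. For
$x\in W^{n,\infty}([a-\tau,b];\R^m)$ and $z\in W^{1,\infty}([a-\tau,b];\R)$ write
\begin{gather*}
u=x^{(n)},\qquad w=(x,\dot x,\dots,x^{(n)},z),\\
[x;z](t)=\bigl(t,w(t),w(t-\tau_1),\dots,w(t-\tau_r)\bigr).
\end{gather*}
Given a Lagrangian $L=L(t,w_0,\dots,w_r)$ of class $C^1$ and initial functions
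$\mu\in W^{n,\infty}$ and $\gamma\in W^{1,\infty}$ on $[a-\tau,a]$, find $(x,z)$
such that $z(b)\longrightarrow\mathrm{extr}$, subject to}
\begin{equation}
\label{eq:state}
\dot z(t)=L[x;z](t)\ \text{ a.e. in }[a,b],\qquad
(x,z)=(\mu,\gamma)\ \text{ on }[a-\tau,a].
\end{equation}
\end{problem}

The problem of \cite{SMT16} has $r=1$ and no delay in $z$. We show that, when
$u$ has finite $p$-variation with $p<3$ and $L\in C^{\lceil p\rceil}$, the memory
term exists as a symmetric integral, and the DuBois--Reymond condition and
Noether's theorem hold with an explicit contribution from each corner. For
$p\geq2$ this is outside the range of Young integration, and the integral exists
because of the Euler--Lagrange equations. Under a convexity condition, the
required regularity is automatic. In particular, for a smooth autonomous
Lagrangian the energy is conserved if $u$ is H\"older continuous of order
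$\alpha>1/3$. We then prove that for $\alpha<1/3$ conservation fails, whatever
meaning is given to the memory term: an extremal can join two polynomial motions
of different energies.

This is the same threshold as in Onsager's conjecture for the Euler equations
\cite{CET,Isett}; see \cite{GMS} for sufficient conditions for general local
conservation laws. Our positive result uses a cubic remainder in the manner of
Duchon and Robert \cite{DR} and of the calculus via regularization
\cite{ER,RV}. The counterexample is inspired by the energy cascade of turbulence
and by the examples of Whitney \cite{Whitney} and Kupka \cite{Kupka} on critical
values. It depends on the incommensurability of the delays.

Section~\ref{sec:prelim} collects two tools. Section~\ref{sec:main} contains the
Euler--Lagrange equations (Theorem~\ref{thm:EL}), the DuBois--Reymond condition
(Theorem~\ref{thm:DBR}), the regularity result (Theorem~\ref{thm:BV}), Noether's
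theorem (Theorem~\ref{thm:Noether}) and the counterexample
(Theorem~\ref{thm:sharp}). The questions left open are listed in
Section~\ref{sec:conc}.


\section{Preliminaries}
\label{sec:prelim}

For a step $h>0$ we put
\[
\Delta f(s)=f(s+h)-f(s),\qquad \bar f(s)=\tfrac12\bigl(f(s+h)+f(s)\bigr),
\]
so that
\begin{equation}
\label{eq:Leibniz}
\Delta(fg)=\bar f\,\Delta g+\bar g\,\Delta f,\qquad
\overline{fg}=\bar f\,\bar g+\tfrac14\Delta f\,\Delta g .
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to
line.

\begin{definition}[Regulated functions and $p$-variation]
A function $U$ on a compact interval is regulated if it has one-sided limits at
every point. It has finite $p$-variation, $p\geq1$, if
$V_p(U)=\sup\sum_i|U(t_{i+1})-U(t_i)|^p$ is finite, the supremum being over all
partitions.
\end{definition}

Functions of finite $p$-variation are regulated, and H\"older functions of order
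$\alpha$ have finite $1/\alpha$-variation. We always use the right-continuous
representative of a regulated function. For a $C^1$ function $F$, let
\[
R_F(U,U')=F(U')-F(U)-\tfrac12\bigl(\nabla F(U)+\nabla F(U')\bigr)\cdot(U'-U)
\]
be the error in the trapezoidal rule.

\begin{lemma}[Trapezoidal remainder]
\label{lem:R}
Let $U$ have finite $p$-variation on $[a,b]$, where $1\leq p<3$. Let $F$ be of
class $C^{\lceil p\rceil}$ on a compact convex set containing the range of $U$,
and let $\psi$ be continuous. Then, for $a\leq t<b$,
\[
\lim_{h\downarrow0}\frac1h\int_t^{b-h}\bar\psi(s)R_F\bigl(U(s),U(s+h)\bigr)ds
=\sum_{t<s<b}\psi(s)R_F\bigl(U(s-),U(s+)\bigr),
\]
and the series converges absolutely.
\end{lemma}

\begin{proof}
By Taylor's formula, $R_F$ is uniformly $o(|U'-U|)$, $o(|U'-U|^2)$ or
$O(|U'-U|^3)$ when $F$ is of class $C^1$, $C^2$ or $C^3$, respectively. Hence
$|R_F|\leq\omega(|U'-U|)\,|U'-U|^p$, with $\omega$ bounded, nondecreasing and
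$\omega(0+)=0$. This gives the absolute convergence. Averaging over the
translates of a grid of mesh $h$, we also have
\[
\frac1h\int_a^{b-h}|\Delta U|^p\,ds\leq V_p(U).
\]
Given $\varepsilon>0$, let $S$ be the finite set of points of $(t,b)$ at which
$U$ jumps by at least $\varepsilon$. For $s\in S$, the contribution of
$(s-h,s)$ to the left-hand side tends to the term of the series indexed by $s$.
For small $h$, compactness gives $|\Delta U|\leq2\varepsilon$ a.e. on the rest of
$(t,b-h)$. So the remaining parts of both sides are at most
$\|\psi\|_\infty\,\omega(2\varepsilon)V_p(U)$. Let $\varepsilon\to0$.
\end{proof}

On $\Z^2$ we use the maximum norm. A subset is called connected if it is
connected through nearest neighbours, and $*$-connected if diagonal steps are
allowed as well. The exterior boundary of a finite set $S$ consists of the
nearest neighbours of $S$ that lie in the infinite component of
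$\Z^2\setminus S$.

\begin{theorem}[Connectedness of the boundary {\cite[Lemma~2]{Timar}}]
\label{thm:boundary}
The exterior boundary of a finite connected subset of $\Z^2$ is $*$-connected.
\end{theorem}


\section{Main results}
\label{sec:main}

\begin{definition}[Admissible pairs and extremizers of \HP]
A pair $(x,z)\in W^{n,\infty}\times W^{1,\infty}$ is admissible if it satisfies
\eqref{eq:state}. It is an extremizer if $\tilde z(b)-z(b)$ does not change sign
as $(\tilde x,\tilde z)$ ranges over the admissible pairs in some
$W^{n,\infty}\times L^\infty$ neighbourhood of $(x,z)$.
\end{definition}

Subscripts of $L$ denote partial derivatives, evaluated along $[x;z]$ unless
stated otherwise, and $u_j$ is the argument of $L$ that receives $u(t-\tau_j)$.
Given an admissible pair and a function $\psi$ on $[a,b]$, put
\[
A_j(t)=\begin{cases}\psi(t)L_{w_j}(t),&a\leq t\leq b,\\0,&t>b,\end{cases}
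\qquad P(t)=\sum_{j=0}^rA_j(t+\tau_j),
\]
and split $P=(P_0,\dots,P_n,P_z)$ according to the components of $w$. The
multipliers of the pair are the Lipschitz functions $\psi,\phi_1,\dots,\phi_n$
defined by
\begin{equation}
\label{eq:adjoint}
\dot\psi=-P_z,\quad\psi(b)=1,\qquad
\dot\phi_k=-\phi_{k-1}-P_{k-1},\quad\phi_k(b)=0,
\end{equation}
where $\phi_0=0$. The equation for $\psi$ is a linear Volterra equation in
reversed time, so it has a unique solution. The Hamiltonian is
\[
H(t)=\sum_{k=1}^n\phi_k(t)\cdot x^{(k)}(t)+\psi(t)L[x;z](t).
\]


\subsection{Higher-order Euler--Lagrange equations with several delays}

The next result is essentially the weak form of the maximum principle of
\cite{BV} for our problem. We include the short direct proof.

\begin{theorem}[Euler--Lagrange equations]
\label{thm:EL}
Every extremizer of \HP\ satisfies
\begin{equation}
\label{eq:EL}
\phi_n+P_n=0\quad\text{a.e. in }[a,b].
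\end{equation}
\end{theorem}

\begin{proof}
Let $\eta$ vanish on $[a-\tau,a]$, with $\eta^{(n)}\in C_c^\infty((a,b);\R^m)$.
By Gronwall's inequality, for small $\varepsilon$ there is an admissible pair
$(x+\varepsilon\eta,z+\zeta)$ with $\|\zeta\|_\infty=O(\varepsilon)$. Let
$\delta w$ be the corresponding change of $w$; it vanishes on $[a-\tau,a]$. Then
\begin{align*}
\zeta(b)&=\int_a^b(\dot\psi\zeta+\psi\dot\zeta)\,dt
=\int_a^b\Bigl(-P_z\zeta+\sum_jA_j(t)\cdot\delta w(t-\tau_j)\Bigr)dt
+o(\varepsilon)\\
&=\varepsilon\int_a^b\sum_{k=0}^nP_k\cdot\eta^{(k)}dt+o(\varepsilon)
=\varepsilon\int_a^b(\phi_n+P_n)\cdot\eta^{(n)}dt+o(\varepsilon).
\end{align*}
In the last step we added the derivative of
$\sum_{k=1}^n\phi_k\cdot\eta^{(k-1)}$, a function that vanishes at $a$ and $b$.
Since $\varepsilon$ has either sign and $\eta^{(n)}$ is arbitrary,
\eqref{eq:EL} follows.
\end{proof}

\begin{definition}[Extremal of \HP]
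An extremal is an admissible pair that satisfies \eqref{eq:EL}.
\end{definition}

Along an extremal, \eqref{eq:adjoint} and \eqref{eq:EL} give, in the sense of
distributions,
\[
\phi_k=\sum_{l=0}^{n-k}(-1)^{l+1}\frac{d^l}{dt^l}P_{k+l},\qquad
\sum_{l=0}^n(-1)^l\frac{d^l}{dt^l}P_l=0 .
\]
If $r=1$ and $z$ is not delayed, then $\psi(t)=\exp\int_t^bL_z\,ds$, and these
relations, together with $\phi_k(b)=0$, are those of \cite[Theorem~3.4]{SMT16}.
In that case Theorem~3.8 of \cite{SMT16} asserts that $\dot H=\psi L_t$, and
Theorem~3.11, applied to time translations, asserts that $H$ is constant when $L$
is autonomous.

\begin{example}
\label{ex:false}
Let $m=r=\tau=1$, $n=2$, $[a,b]=[0,2]$, $\mu=\gamma=0$ and
$L=x(t)^2-x(t-1)^2$. All the hypotheses of \cite{SMT16} hold. Since
$z(2)=\int_1^2x^2\,dt$, any smooth $x\not\equiv0$ supported in $(0,1)$ is a
global minimizer. It has $\psi=1$ and $\phi_1=\phi_2=0$, so
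$H=x(t)^2-x(t-1)^2$ is not constant. The reduction to a non-delayed problem used
in \cite{SMT16} concerns a sum of translates of $H$, and does not control the
individual terms.
\end{example}


\subsection{Higher-order DuBois--Reymond condition for rough extremals}

\begin{definition}[Tame extremal]
\label{def:tame}
An extremal is tame if $u$ is regulated on $[a-\tau,b]$ and one of the following
conditions holds:
\begin{itemize}
\item[i.] for some $p\in[1,3)$, $u$ has finite $p$-variation and
$L\in C^{\lceil p\rceil}$;
\item[ii.] $L$ is a polynomial of degree at most two in $(u_0,\dots,u_r)$, with
coefficients depending on the other variables.
\end{itemize}
\end{definition}

For $0<h<\tau_1$ we define the regularized memory term
\[
M_h(t)=\sum_{j=1}^r\int_t^{t+\tau_j}\nu_j(s)\,ds,\qquad
\nu_j(s)=\frac1h\bar A_j(s)\cdot\Delta w(s-\tau_j),
\]
where $\nu_j(s)=0$ for $s>b$. Whenever the limit exists, the memory term and the
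energy are
\[
M(t)=\lim_{h\downarrow0}M_h(t),\qquad E(t)=H(t)+M(t).
\]
If $u$ is regulated, and absolutely continuous near $[t-\tau,t]$, then simply
\begin{equation}
\label{eq:Msmooth}
M(t)=\sum_{j=1}^r\int_t^{t+\tau_j}A_j(s)\cdot\dot w(s-\tau_j)\,ds .
\end{equation}
Finally, with $\pm$ denoting one-sided limits at $s$, the corner term is
\[
D(s)=\psi(s)\Bigl(L^+-L^-
-\frac12\sum_{j=0}^r\bigl(L_{u_j}^++L_{u_j}^-\bigr)\cdot(u_j^+-u_j^-)\Bigr).
\]
It vanishes identically if $u$ is continuous, and also under condition~ii.

\begin{theorem}[DuBois--Reymond condition]
\label{thm:DBR}
Along a tame extremal of \HP, the limit $M(t)$ exists for every $t\in[a,b)$, the
series $\sum_sD(s)$ converges absolutely, and
\begin{equation}
\label{eq:DBR}
E(t)=E(a)+\int_a^t\psi L_t\,ds+\sum_{a<s\leq t}D(s).
\end{equation}
\end{theorem}

\begin{proof}
Write $U=[x;z]$, $\ell=L(U)$ and $R(s)=R_L(U(s),U(s+h))$. The symbol $\approx$
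indicates that the difference of the two sides tends to zero in $L^1(a,b-h)$. We
use dominated convergence together with two facts: $\Delta f/h\to\dot f$
boundedly a.e. if $f$ is Lipschitz, and $\Delta f\to0$ boundedly a.e. if $f$ is
regulated. All components of $w$ other than $u$ are Lipschitz.

By \eqref{eq:Leibniz}, \eqref{eq:adjoint} and \eqref{eq:EL},
\begin{align*}
\frac{\Delta H}h
&\approx\sum_{k=1}^n\dot\phi_k\cdot x^{(k)}
+\sum_{k=1}^{n-1}\phi_k\cdot x^{(k+1)}
+\bar\phi_n\cdot\frac{\Delta u}h+\dot\psi\dot z+\bar\psi\frac{\Delta\ell}h\\
&=-\sum_{k=0}^{n-1}P_k\cdot x^{(k+1)}-\bar P_n\cdot\frac{\Delta u}h
-P_z\dot z+\bar\psi\frac{\Delta\ell}h\\
&\approx-\bar P\cdot\frac{\Delta w}h+\bar\psi\frac{\Delta\ell}h
=-\sum_{j=0}^r\nu_j(s+\tau_j)+\bar\psi\frac{\Delta\ell}h .
\end{align*}
The definition of $R$ says that
$\Delta\ell=h\overline{L_t}+\sum_j\overline{L_{w_j}}\cdot\Delta w(s-\tau_j)+R$.
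Moreover,
$\bar\psi\,\overline{L_{w_j}}-\bar A_j=-\frac14\Delta\psi\,\Delta L_{w_j}=O(h)$.
Therefore
\[
\bar\psi\frac{\Delta\ell}h\approx\psi L_t+\sum_{j=0}^r\nu_j(s)
+\frac{\bar\psi R}h .
\]
The terms with $j=0$ cancel, and we obtain
$\Delta H/h+\dot M_h\approx\psi L_t+\bar\psi R/h$. Integration over $[t,b-h]$
yields, uniformly in $t\leq b-h$,
\begin{multline}
\label{eq:key}
\frac1h\int_t^{t+h}H\,ds+M_h(t)+\int_t^b\psi L_t\,ds
+\frac1h\int_t^{b-h}\bar\psi R\,ds\\
=\frac1h\int_{b-h}^bH\,ds+M_h(b-h)+o(1).
\end{multline}
Because $A_j$ vanishes beyond $b$,
\[
M_h(b-h)=\sum_{j=1}^r\frac1{2h}\int_{b-h}^bA_j(s)\cdot\Delta w(s-\tau_j)\,ds .
\]
The functions $H$, $A_j$ and $w$ are regulated, so the right-hand side of
\eqref{eq:key} has a limit, which does not depend on $t$. The first term on the
left tends to $H(t)$. All the assertions thus follow once we know that
\begin{equation}
\label{eq:Rlimit}
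\frac1h\int_t^{b-h}\bar\psi R\,ds\longrightarrow\sum_{t<s<b}D(s),
\end{equation}
with an absolutely convergent series.

Under condition~i, this is Lemma~\ref{lem:R}. Under condition~ii, split
$U=(V,Y)$, where $Y=(u_0,\dots,u_r)$, and let primes denote values at $s+h$. The
trapezoidal rule is exact for $Y\mapsto L(V,Y)$, and hence
\begin{align*}
R={}&L(V',Y')-L(V,Y')-\tfrac12\bigl(L_V(U)+L_V(U')\bigr)\cdot\Delta V\\
&+\tfrac12\bigl(L_Y(V,Y')-L_Y(V',Y')\bigr)\cdot\Delta Y .
\end{align*}
Here $\Delta V=O(h)$. The coefficients of the polynomial are $C^1$ in $V$, being
linear combinations of values of $L$ at finitely many points $Y$. So
$|R|\leq Ch\bigl(\omega(|\Delta U|)+|\Delta Y|\bigr)$, where $\omega$ is a local
modulus of continuity of $L_V$. Thus $R/h\approx0$, which is
\eqref{eq:Rlimit} with $D=0$.
\end{proof}

\begin{corollary}[Conservation of energy above $1/3$]
\label{cor:third}
If $L\in C^3$ does not depend on $t$, then $E$ is constant along every extremal
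for which $u$ is H\"older continuous of some order $\alpha>1/3$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:DBR} with $p=1/\alpha$.
\end{proof}

For Lagrangians that are convex in the highest derivatives, no regularity of the
extremal has to be assumed. The proof adapts a familiar argument on inverses of
band matrices, cf.~\cite{DMS}.

\begin{theorem}[Regularity of extremals]
\label{thm:BV}
Let $L\in C^2$, let $\mu^{(n)}$ have bounded variation, and suppose that on each
compact set there is $c>0$ such that
\[
\sum_{i,j=0}^r\xi_i\cdot L_{u_iu_j}\xi_j\geq c|\xi_0|^2,
\qquad\xi_0,\dots,\xi_r\in\R^m .
\]
Then, along every extremal with $\psi>0$, the function $u$ has bounded
variation. In particular, the extremal is tame.
\end{theorem}

Note that $\psi>0$ always holds when $z$ is not delayed.

\begin{proof}
Let $h$ be small and $J=[a,b-h]$. Functions on $J$ are extended by zero, and all
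constants are independent of $h$. With $U=[x;z]$, for a.e. $s\in J$ we have
\begin{gather*}
\Delta(\psi L_{u_i})(s)=\sum_jS_{ij}(s)\Delta u(s-\tau_j)+O(h),\\
S_{ij}=\psi\int_0^1L_{u_iu_j}(U+\theta\Delta U)\,d\theta .
\end{gather*}
Define an operator on $L^2(J;\R^m)$ by
\[
\mathcal Af(t)=\sum_{i,j}S_{ij}(t+\tau_i)f(t+\tau_i-\tau_j),
\]
and let $v$ be the restriction of $\Delta u$ to $J$. By \eqref{eq:EL},
$\Delta P_n=O(h)$ a.e. on $J$. Up to $O(h)$, the functions $\mathcal Av$ and
$\Delta P_n$ differ by two kinds of terms. Those with $t+\tau_i\in(b-h,b]$ are
bounded and live on sets of measure at most $h$. Those with
$t+\tau_i-\tau_j<a$ are controlled by $\int_{a-\tau}^a|\Delta u|\,dt\leq Ch$.
Consequently $\|\mathcal Av\|_{L^1}\leq Ch$.

The operator $\mathcal A$ is symmetric, and
\[
\langle\mathcal Af,f\rangle
=\int_J\sum_{i,j}f(s-\tau_i)\cdot S_{ij}(s)f(s-\tau_j)\,ds
\]
lies between $c_1\|f\|_{L^2}^2$ and $C_1\|f\|_{L^2}^2$ for some $0<c_1<C_1$.
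Hence $\mathcal B=I-\mathcal A/C_1$ has norm at most $\varrho=1-c_1/C_1$ on
$L^2$. Its powers have the form
$\mathcal B^kf(t)=\sum_gb_{k,g}(t)f(t+g)$, where $g$ runs over the distinct
numbers $\sum_{j\geq1}n_j\tau_j$ with integers $|n_j|\leq k$. If $f$ is supported
in a sufficiently short interval, the terms of this sum have disjoint supports.
Testing on such $f$ gives $|b_{k,g}(t)|\leq\varrho^k$ for a.e. $t$ with
$t,t+g\in J$. So $\mathcal B^k$ has norm at most $(2k+1)^r\varrho^k$ on $L^1$.
From $v=C_1^{-1}\sum_{k\geq0}\mathcal B^k\mathcal Av$ we conclude that
$\int_a^{b-h}|\Delta u|\,dt\leq Ch$ for all small $h$, that is, $u$ has bounded
variation.
\end{proof}


\subsection{Higher-order Noether theorem with several delays}

\begin{definition}[Symmetry of \HP]
\label{def:sym}
Let $(x,z)$ be admissible. Given functions $T$, $X_0$, $Z$ on $[a-\tau,b]$, put
$X_k=\dot X_{k-1}-x^{(k)}\dot T$ for $k=1,\dots,n$, and $W=(X_0,\dots,X_n,Z)$. We
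call $(T,X_0,Z)$ a symmetry along $(x,z)$ if $T,X_0,\dots,X_{n-1},Z$ are
Lipschitz and
\begin{equation}
\label{eq:sym}
\dot Z=L\dot T+L_tT+\sum_{j=0}^rL_{w_j}\cdot W(t-\tau_j)
\quad\text{a.e. in }[a,b].
\end{equation}
\end{definition}

For the generators of a one-parameter family of transformations, \eqref{eq:sym}
is the derivative, with respect to the parameter, of the second invariance
condition in \cite[Definition~3.10]{SMT16}. The first condition imposed there is
not needed.

\begin{theorem}[Noether's theorem]
\label{thm:Noether}
Let $(T,X_0,Z)$ be a symmetry along an extremal of \HP, and let
\[
Q(t)=\sum_{k=1}^n\phi_k(t)\cdot X_{k-1}(t)+\psi(t)Z(t)
+\sum_{j=1}^r\int_t^{t+\tau_j}A_j(s)\cdot W(s-\tau_j)\,ds .
\]
If $T=0$, then $Q$ is constant. If the extremal is tame and $T$ is arbitrary,
then
\begin{equation}
\label{eq:Noether}
Q(t)-T(t)E(t)-\int_t^b\dot TM\,ds+\sum_{a<s\leq t}T(s)D(s)
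\end{equation}
is constant on $[a,b)$.
\end{theorem}

\begin{proof}
The function $Q$ is Lipschitz. From \eqref{eq:adjoint}, \eqref{eq:EL} and
\eqref{eq:sym},
\[
\frac d{dt}\Bigl(\sum_{k=1}^n\phi_k\cdot X_{k-1}+\psi Z\Bigr)
=H\dot T+\psi L_tT-P\cdot W+\sum_{j=0}^rA_j(t)\cdot W(t-\tau_j).
\]
The derivative of the integrals in $Q$ cancels the last two terms. Thus
$\dot Q=H\dot T+\psi L_tT$, which settles the case $T=0$. Along a tame extremal,
$E$ has bounded variation by Theorem~\ref{thm:DBR}, and
\[
d(TE)=\bigl(\dot T(H+M)+T\psi L_t\bigr)dt+\sum_sT(s)D(s)\delta_s
\]
as measures. Subtracting this from $dQ$ gives the result.
\end{proof}

\begin{corollary}[cf. {\cite[Theorem~3.11]{SMT16}}]
Let $(T,X_0,Z)$ be a symmetry with $T$ constant. Then $Q-TE$ is constant along
the extremal in each of the following cases:
\begin{itemize}
\item[i.] $L\in C^3$ and $u$ is H\"older continuous of order $\alpha>1/3$;
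\item[ii.] $L$ is at most quadratic in $(u_0,\dots,u_r)$ and $u$ is piecewise
continuous.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases the extremal is tame and $D=0$.
\end{proof}

\begin{remark}
Suppose that the symmetry preserves the delays, that is, $T(t-\tau_j)=T(t)$ for
all $j$. Then the integral in \eqref{eq:Noether} is again a memory term of range
$\tau$. Indeed,
\[
\int_t^b\dot TM_h\,ds
=\sum_{j=1}^r\int_t^{t+\tau_j}\bigl(T(s)-T(t)\bigr)\nu_j(s)\,ds,
\]
since both sides vanish at $b$ and have the same derivative. By \eqref{eq:key}
and the estimates for $R$, the functions $M_h$ are uniformly bounded, so one may
let $h\to0$.
\end{remark}


\subsection{Optimality of the exponent $1/3$}

We first check that Corollary~\ref{cor:third} does not extend to $\alpha=1/3$.

\begin{example}
\label{ex:endpoint}
Let $m=n=r=1$, $\tau=8$, $[a,b]=[-1,20]$ and $L=u_0^3-u_1^3$. Let
$u(t)=\sum_{k\geq0}2^{-k/3}\sin(2^kt)$ on $[0,2\pi]$, and $u=0$ elsewhere. This
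function is H\"older continuous of order $1/3$ and defines an extremal with
$\phi_1=0$. We have $E(-1)=H(7)=0$ and
$M_h(7)=-\frac1{2h}\int_{\R}(\Delta u)^3dt$. For $h=2\pi2^{-N}$, orthogonality
gives
\[
\int_{\R}(\Delta u)^3dt=\frac{3\pi}2\sum_kb_k^2b_{k+1}+O(h^2),\qquad
b_k=2^{1-k/3}\sin(2^{k-N}\pi)\geq0 .
\]
The term $k=N-2$ is at least $ch$. Hence $M_h(7)$ does not tend to zero.
\end{example}

This failure might be blamed on the choice of the symmetric integral. The next
theorem is free from that objection, since it compares the energy at two times
at which the classical formula \eqref{eq:Msmooth} applies.

Let $\|\cdot\|$ denote the distance to the nearest integer. We say that delays
$\tau_1<\tau_2<\tau_3$ are Diophantine if, for some $c,d>0$,
\[
\bigl\|(v_1\tau_1+v_2\tau_2)/\tau_3\bigr\|\geq c|v|^{-d}
\qquad\text{for all }v=(v_1,v_2)\in\Z^2\setminus\{0\}.
\]
Almost every triple has this property, by the Borel--Cantelli lemma, and so does
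$(1,\sqrt2,\sqrt3)$, by Liouville's inequality.

\begin{theorem}[Failure of conservation below $1/3$]
\label{thm:sharp}
There is a cubic polynomial $L=L(u_0,u_1,u_2,u_3)$, with $m=88$, that has the
following property. For every $n\geq1$ and all Diophantine delays
$\tau_1<\tau_2<\tau_3=\tau$, problem $\mathbf{(H^n_3)}$ on $[a,b]=[-\tau,5\tau]$,
with suitable initial functions, has an extremal such that:
\begin{itemize}
\item[i.] $u$ is H\"older continuous of every order $\alpha<1/3$;
\item[ii.] $u$ is constant for $t\leq0$ and constant for $t\geq3\tau$;
\item[iii.] $E(t)=0$ for $t<0$, while $E(t)=1$ for $t>4\tau$.
\end{itemize}
\end{theorem}

One may picture the extremal as an infinite binary tree of levers. A lever of
generation $k$ has size $2^{-k/3}$, bears a force $2^{-2k/3}$, and passes the work
$2^{-k}$ on to its two successors. A unit of work thus crosses every generation
and is lost at infinity. Each lever must occupy a time interval of its own, linked
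to that of its predecessor by a difference of two delays. The following lemma
makes room for all of them in a bounded interval. Rescaling time, we assume from
now on that $\tau_3=1$.

\begin{lemma}
\label{lem:room}
For Diophantine delays there are compact sets
$[0,1]\supset K_0\supset K_1\supset\cdots$ and numbers $\delta_k>0$,
$g_k\in[0,1)$, with $g_0=0$, such that:
\begin{itemize}
\item[(a)] $K_k$ is a union of $2^k$ disjoint closed intervals; each of them
contains two components of $K_{k+1}$, its children, and the three remaining gaps
have length at least $\delta_k$;
\item[(b)] for each $\sigma\in(0,1)$ there is $c>0$ such that
$\delta_k\geq c\,2^{-k/\sigma}$ for all $k$;
\item[(c)] for $k\geq1$, $g_k-g_{k-1}=\tau_{l_k}-\tau_{j_k}$ with distinct
$j_k,l_k\in\{0,1,2,3\}$;
\item[(d)] the sets $K_k+g_k$, $k\geq0$, are pairwise disjoint.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g(v)$ be the fractional part of $v_1\tau_1+v_2\tau_2$, and let
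$\rho_k=10(k+1)^2$.

\emph{Step 1: the sets.} We construct $K_k$, with components of equal length
$\ell_k\leq2^{-k}\ell_0$, so that (a) and (b) hold and
\begin{equation}
\label{eq:avoid}
g(v)\notin K_k+K_k-K_k-K_k+\Z\qquad\text{if }0<|v|\leq\rho_k .
\end{equation}
Let $\Xi_k$ be the set of $\xi\in[-1,1]$ congruent modulo $1$ to some $g(v)$ with
$0<|v|\leq\rho_{2k}$. It has $n_k\leq C(k+1)^4$ elements. By the Diophantine
condition we can fix $\ell_0\in(0,1/2]$ such that $2^{2-k}\ell_0\leq|\xi|$ for all
$k\geq0$ and $\xi\in\Xi_k$. Then $K_0=[0,\ell_0]$ satisfies \eqref{eq:avoid}.

Suppose that $K_{k-1}$ has been built. If $k\notin\{1,2,4,8,\dots\}$, take
children of length $\ell_k=\frac12(1-\frac1k)\ell_{k-1}$, leaving three gaps of
length $\delta_{k-1}=\ell_{k-1}/(3k)$.

If $k\in\{1,2,4,8,\dots\}$, let $\varepsilon=1/(8n_k)$ and $N_0=5/\ell_{k-1}$. For
$\xi\in\Xi_k$ we have $N_0|\xi|\geq1$, so the real numbers $N\in[N_0,2N_0]$ with
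$\|N\xi\|\leq\varepsilon$ fill a proportion at most $4\varepsilon$ of this
interval. We can therefore choose $N\in[N_0,2N_0]$ with $\|N\xi\|>\varepsilon$ for
all $\xi\in\Xi_k$. Each component of $K_{k-1}$ contains four consecutive points of
$N^{-1}\Z$. As its children we take the intervals of radius $\varepsilon/(4N)$
about the two middle points. Then $\ell_k\geq\ell_{k-1}/(160n_k)$, and the gaps
have length at least $\delta_{k-1}=\ell_{k-1}/20$. Every
$\xi\in K_k+K_k-K_k-K_k$ satisfies $|\xi|\leq1$ and $\|N\xi\|\leq\varepsilon$, and
so lies outside $\Xi_k$. As the sets are nested, this proves \eqref{eq:avoid} for
all generations from $k$ to $2k$.

Multiplying the ratios $\ell_k/\ell_{k-1}$, we find
$\delta_k\geq2^{-k}\exp(-C\log^2(k+2))$, which implies (b).

\emph{Step 2: the shifts.} We choose a nearest-neighbour path $v^0=0,v^1,\dots$ in
$\Z^2$ and put $g_k=g(v^k)$. Property (c) is then automatic, because a step
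changes $g$ by $\pm\tau_i$ or $\pm(\tau_i-\tau_3)$ with $i\in\{1,2\}$. Once $v^k$
has been chosen, define
\[
O_k=\{v\in\Z^2:\ g(v)-g(v^k)\in K_k-K_k+\Z\},\qquad
\Omega_k=O_0\cup\dots\cup O_k,
\]
and $\Omega_{-1}=\emptyset$. Since the sets $K_k$ are nested, (d) holds provided
that $v^k\notin\Omega_{k-1}$ for all $k$. Note that $v^k\in O_k$ and that, by
\eqref{eq:avoid}, distinct points of $O_k$ are more than $\rho_k$ apart.

We claim that every finite component of $\Z^2\setminus\Omega_k$ has diameter less
than $2(k+1)$. Let $S\subset\Omega_k$ be a $*$-connected set with $s<\infty$
points. If $S$ contains at least two points of $O_l$, the balls of radius
$\rho_l/2$ about the points of $S\cap O_l$ are disjoint, and each contains at
least $\rho_l/2$ points of $S$. In any case, then,
$|S\cap O_l|\leq1+2s/\rho_l$. Since $\sum_l2/\rho_l<1/2$, summation over
$l\leq k$ gives $s\leq2(k+1)$. By Theorem~\ref{thm:boundary}, this applies to the
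exterior boundary of a finite component of $\Z^2\setminus\Omega_k$. That boundary
has larger diameter than the component, and the claim follows.

We now choose the points $v^k$ so that some infinite self-avoiding path starts at
$v^k$ and avoids $\Omega_{k-1}$. This is clear for $k=0$. Given such a path, let
$v^{k+1}$ be its second vertex. Follow the path from $v^{k+1}$ until it first
reaches distance $\rho_k$ from $v^k$. This segment avoids $O_k$ as well as
$\Omega_{k-1}$, and its diameter is at least $\rho_k-1>2(k+1)$. By the claim, the
component of $v^{k+1}$ in $\Z^2\setminus\Omega_k$ is infinite. By K\"onig's lemma
it contains an infinite self-avoiding path from $v^{k+1}$, and the induction
continues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: the Lagrangian.} Let
\[
\kappa=2^{-1/3},\qquad
\Lambda_i=\kappa\begin{pmatrix}1&0\\-i&2\end{pmatrix},\quad i=0,1 .
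\]
The first three components of $u$ are called $\vartheta\in\R$ and $q\in\R^2$.
Consider the affine expressions
\begin{align*}
B_{ijl}&=q(t-\tau_j)-\Lambda_iq(t-\tau_l),
&&i\in\{0,1\},\ j,l\in\{0,1,2,3\},\ j\neq l,\\
B_*&=q(t)-(1,\vartheta(t)),\\
B_\beta&=(-\beta,1)\cdot q(t),&&\beta\in\{0,\tfrac12,1\},\\
B'_\beta&=\vartheta(t)-\beta,&&\beta\in\{0,1\}.
\end{align*}
Twenty-five of them take values in $\R^2$ and five in $\R$. To each expression
$B_e$ in this list we attach further components of $u$: a scalar $c_e$ and a
variable $\lambda_e$ of the same dimension as $B_e$. This makes $m=3+75+10=88$. We
set
\[
L=\vartheta(t)+\sum_ec_e(t)\,\lambda_e(t)\cdot B_e .
\]
We shall construct $u$ on the whole line so that
\begin{equation}
\label{eq:line}
\sum_{j=0}^3L_{u_j}(t+\tau_j)=0,\qquad t\in\R .
\end{equation}
We prescribe the products $F_e=c_e\lambda_e$, and take $c_e=|F_e|^{1/2}$ and
$\lambda_e=F_e/|F_e|^{1/2}$, with $\lambda_e=0$ where $F_e=0$. The components of
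\eqref{eq:line} that correspond to $(c_e,\lambda_e)$, to $\vartheta$ and to $q$
then read
\begin{gather}
\label{eq:c}
B_e(t)=0\quad\text{whenever }F_e(t)\neq0,\\
\label{eq:theta}
1-F_*\cdot(0,1)+F'_0+F'_1=0,\\
\label{eq:q}
\sum_{i,j,l}\bigl(F_{ijl}(t+\tau_j)-\Lambda_i^{\top}F_{ijl}(t+\tau_l)\bigr)
+F_*(t)+\sum_\beta F_\beta(t)\,(-\beta,1)=0 .
\end{gather}

\emph{Step 2: the profiles.} Take $K_k$, $\delta_k$, $g_k$ from
Lemma~\ref{lem:room}. For $k\geq1$, let $K_k^0$ and $K_k^1$ be the unions of the
left and of the right children that make up $K_k$. Let $\Theta$ be the Cantor
function of $\bigcap_kK_k$. It is continuous, grows from $0$ to $1$, increases by
$2^{-k}$ on each component of $K_k$, and is locally constant off $\bigcap_kK_k$.
On a component $I$ of $K_k$ put $\theta_k=2^k(\Theta-\Theta(\min I))$. Then
$\theta_k$ equals $0$, $\frac12$ and $1$ on the three gaps of $I$, and
$\theta_k=2\theta_{k-1}-i$ on $K_k^i$.

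With $d_k(t)=2\operatorname{dist}(t,\R\setminus K_k)/\delta_k$, define the cutoffs
\[
\chi_k=\min(1,d_k),\qquad f_k=\min\bigl(1,\max(0,d_k-1)\bigr).
\]
Thus $\chi_k=1$ wherever $f_k>0$, and $f_k=1$ on $K_k$ except within the two outer
gaps of each component. Finally, let
\[
q_k=\kappa^k\chi_k\,(1,\theta_k),\qquad\pi_k=\kappa^{2k}(-\theta_k,1)
\]
on $K_k$, and zero elsewhere. Using $2\kappa^3=1$, we get, for $k\geq1$,
\begin{equation}
\label{eq:lever}
q_k=\Lambda_iq_{k-1},\qquad\Lambda_i^{\top}\pi_k=\pi_{k-1}
\qquad\text{on }K_k^i\cap\{f_k>0\}.
\end{equation}
If $f_k(t)\neq f_{k+1}(t)$, then $t$ lies in a gap of a component of $K_k$ or in
an outer gap of a component of $K_{k+1}$. Hence
\begin{equation}
\label{eq:wall}
\theta_k\in\{0,\tfrac12,1\}\ \text{ where }f_k\neq f_{k+1},\qquad
\Theta\in\{0,1\}\ \text{ where }f_0\neq1 .
\end{equation}

\emph{Step 3: the solution.} Define
\begin{gather*}
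\vartheta=\Theta,\qquad q(t)=\sum_{k\geq0}q_k(t-g_k),\\
F_{ijl}(t)=\sum_{k\geq1:\ (j_k,l_k)=(j,l)}
\bigl(\one_{K_k^i}f_k\pi_k\bigr)(t-g_k-\tau_j),\qquad F_*=f_0\pi_0,\\
F_\beta(t)=-\sum_{k\geq0}\kappa^{2k}
\bigl((f_k-f_{k+1})\one_{\{\theta_k=\beta\}}\bigr)(t-g_k),\\
F'_\beta=-(1-f_0)\one_{\{\Theta=\beta\}} .
\end{gather*}
By (d), the terms of each sum have disjoint supports, and $q(s+g_k)=q_k(s)$ for
$s\in K_k$.

We check \eqref{eq:c}. If $F_{ijl}(t)\neq0$, then $t=s+g_k+\tau_j$ with
$s\in K_k^i$, $f_k(s)>0$ and $(j_k,l_k)=(j,l)$. By (c), $t-\tau_l=s+g_{k-1}$, so
$B_{ijl}(t)=q_k(s)-\Lambda_iq_{k-1}(s)=0$ by \eqref{eq:lever}. If $F_*(t)\neq0$,
then $q(t)=(1,\Theta(t))$. If $F_\beta(t)\neq0$, then $q(t)$ is a multiple of
$(1,\beta)$. If $F'_\beta(t)\neq0$, then $\vartheta(t)=\beta$.

By \eqref{eq:wall}, the left-hand side of \eqref{eq:theta} is $1-f_0-(1-f_0)=0$.
As for \eqref{eq:q}, property (c), \eqref{eq:lever} and \eqref{eq:wall} give
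\begin{align*}
F_*(t)+\sum_{i,j,l}F_{ijl}(t+\tau_j)&=\sum_{k\geq0}(f_k\pi_k)(t-g_k),\\
\sum_{i,j,l}\Lambda_i^{\top}F_{ijl}(t+\tau_l)
&=\sum_{k\geq0}(f_{k+1}\pi_k)(t-g_k),\\
\sum_\beta F_\beta(t)\,(-\beta,1)
&=-\sum_{k\geq0}\bigl((f_k-f_{k+1})\pi_k\bigr)(t-g_k).
\end{align*}
This proves \eqref{eq:q}, and with it \eqref{eq:line}.

\emph{Step 4: H\"older continuity.} Fix $\sigma\in(0,1)$. By (a) and (b), distinct
components of $K_k$ are at least $c\,2^{-k/\sigma}$ apart, so $\Theta$ varies by at
most $2^{-k}$ on any shorter interval. Hence $\Theta$ is H\"older continuous of
order $\sigma$, and $|\theta_k(t)-\theta_k(t')|\leq C2^k|t-t'|^\sigma$ on each
component of $K_k$. The functions $\chi_k$, $f_k$ and $f_{k+1}$ have Lipschitz
constant at most $C2^{k/\sigma}$. So has
$(f_k-f_{k+1})\one_{\{\theta_k=\beta\}}$, because by \eqref{eq:wall} the continuous
function $\theta_k$ is constant on each component of $\{f_k\neq f_{k+1}\}$. For the
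same reason, $F'_\beta$ is Lipschitz.

Let $G$ be one of the functions
\[
\kappa^{-k}q_k,\qquad\kappa^{-2k}f_k\pi_k,\qquad
\kappa^{-2k}\one_{K_k^i}f_k\pi_k,\qquad
(f_k-f_{k+1})\one_{\{\theta_k=\beta\}} .
\]
It is bounded independently of $k$ and vanishes off the interior of $K_k$.
Therefore
\[
|G(t)-G(t')|\leq C\min\bigl(1,2^k|t-t'|^\sigma\bigr),\qquad t,t'\in\R,
\]
with $C$ independent of $k$. Since $\min(1,y)\leq y^{1/3}$ and
$\min(1,y)\leq y^{2/3}$, the functions $\kappa^kG$ and $\kappa^{2k}G$ are H\"older
continuous of orders $\sigma/3$ and $2\sigma/3$, respectively, uniformly in $k$.
Summing functions with disjoint supports at most doubles a common H\"older
constant. So $q$ has order $\sigma/3$, and every $F_e$ has order $2\sigma/3$. The
map $F_e\mapsto(c_e,\lambda_e)$ is H\"older continuous of order $1/2$. Thus $u$ has
order $\sigma/3$, which proves~i.

\emph{Step 5: the energy.} The functions $q$, $F_{ijl}$, $F_*$ and $F_\beta$ vanish
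outside $[0,3]$, while $\vartheta$ and $F'_\beta$ are constant on each side of
$K_0$. This proves~ii. Let $x$ be an $n$-fold primitive of $u$, let $\mu$ be its
restriction to $[-2,-1]$, let $\gamma=0$, and define $z$ by \eqref{eq:state}. Then
$\psi=1$ and $\phi_k=0$ for all $k$. For $j\geq1$, $L_{u_j}$ is linear in the
functions $F_{ijl}$ and hence vanishes for $t>3$. Truncation at $b=5$ therefore
does not affect \eqref{eq:line}, and $P_n=0$. So $(x,z)$ is an extremal. By
\eqref{eq:c}, $H=L[x;z]=\Theta$. For $t<0$ and for $t>4$, the function $u$ is
constant near $[t-1,t]$; as $L$ depends on $u_0,\dots,u_3$ only, $M(t)=0$. At these
times $E(t)=\Theta(t)$, which proves~iii.
\end{proof}

\begin{remark}
\label{rem:comm}
There is no such solution when the delays are multiples of a number $\delta>0$.
Indeed, let $L(u_0,\dots,u_r)$ be smooth, and let $u$ be a continuous solution of
$\sum_jL_{u_j}(t+\tau_j)=0$ on $\R$ that is constant near $-\infty$ and near
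$+\infty$. For large $N$ and $t\in[0,\delta]$, the sum
$\sum_{|k|\leq2N}L[x;z](t+k\delta)$ is a fixed smooth function $\Phi$ of the vector
$(u(t+k\delta))_{|k|\leq N}$. This vector describes a path of critical points of
$\Phi$, on which $\Phi$ is constant by Sard's theorem. Comparing $t=0$ with
$t=\delta$ shows that $L[x;z]$ has the same value at both ends of the line.
\end{remark}


\section{Conclusion}
\label{sec:conc}

Once the memory and corner terms are included, the DuBois--Reymond condition and
Noether's theorem hold for Herglotz problems of any order with any finite set of
delays, along all tame extremals. For smooth Lagrangians, they hold for all
extremals with $x^{(n)}$ H\"older continuous of order $\alpha$ if and only if
$\alpha>1/3$. By Theorem~\ref{thm:sharp}, no extension of the classical energy
formula is conserved along all extremals with a given exponent $\alpha<1/3$. In
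particular, continuity of $x^{(n)}$ and of the Hamiltonian is not enough, even for
polynomial Lagrangians.

We do not know whether the phenomenon of Theorem~\ref{thm:sharp} occurs at
$\alpha=1/3$, or with only two incommensurate delays. That theorem concerns
extremals, as do the conservation laws of \cite{SMT16}; we do not claim that the
extremal constructed there is an extremizer.


\end{document}
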